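# The number of modes of the skew-normal likelihood

Claude

*Autonomous unpublished manuscript*

## Summary

Azzalini & Capitanio (1999) showed that a change of parameters can greatly improve the shape of the skew-normal likelihood. We determine how irregular this likelihood can remain, in the scalar case with unknown location, scale and shape. Local maxima are counted when they are separated by a fall of at least $h$ in loglikelihood. Over all samples of large size $n$, their greatest possible number has exact order $(\log n)^2$ for each fixed $h>0$, and exact order $\log n\,\log(n/h)$ for $\exp(-n^{1/60})\le h\le 1$. An explicit sample has a likelihood confidence set for the shape parameter with at least a constant times $(\log n)^2$ components, located at large values of that parameter. These are worst-case results, and they hold in every parametrization.

## 1 Introduction

Likelihood methods are easiest to use when the loglikelihood has a single peak. The skew-normal family of Azzalini (1985) seems well placed in this respect. With location and scale known, its loglikelihood is concave in the shape parameter $\alpha$. With $\alpha$ known, it is concave in a simple transform of the other two parameters, as for any log-concave location-scale family (Pratt, 1981).

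Estimating all three parameters is a different matter. Azzalini & Capitanio (1999, Section 6) examine two difficulties. The first is a markedly non-quadratic loglikelihood, which they largely cure by centring the parameters. The second is divergence of the estimate of $\alpha$, for which they suggest accepting a point whose loglikelihood is not significantly below the supremum. Azzalini & Arellano-Valle (2013) replace this rule by a penalty, and illustrate how the unpenalized estimate can jump when one observation is moved slightly. Both the reach of reparametrization and the meaning of the stopping rule depend on how many peaks the likelihood can have.

Multiple maxima have been met in numerical work; see Pewsey (2000) and, for the skew-$t$ family, Azzalini & Salehi (2019). We know of no earlier result deciding whether their number is bounded for the skew-normal family. More is known for other models. Reeds (1985) treats the Cauchy location problem, and Améndola, Drton & Sturmfels (2016) show that the likelihood of a two-component normal mixture can have arbitrarily many critical points. In those models the density need not be log-concave.

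The present paper has two aims: (a) to construct skew-normal likelihoods with many well-separated modes of almost equal height; (b) to prove that no sample has more such modes, apart from a constant factor. The broad strategy is to bound oscillations by analytic continuation and to create them by a sinusoidal perturbation. Polyanskiy & Wu (2020) use this strategy for the modes of normal mixtures. The additional difficulty here is that maximizing over location and scale makes the function under study depend nonlinearly on the data.

Section 2 states the results and Section 3 proves the upper bound. Sections 4 and 5 give the constructions, for fixed and for very small $h$ respectively. One analytic argument is deferred to an appendix.

## 2 The profile loglikelihood

### 2.1 Definitions and main statements

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\zeta_0=\log(2\Phi)$, $\zeta_1=\phi/\Phi$. For a sample $y_1,\dots,y_n$ whose values are not all equal, the loglikelihood is
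$$
\ell(\xi,\omega,\alpha)=-n\log\omega-\tfrac12\sum z_i^2+\sum\zeta_0(\alpha z_i),\qquad z_i=(y_i-\xi)/\omega .
$$
Fix $\alpha$ and regard $\ell$ as a function of $(1/\omega,\xi/\omega)$. It has negative definite Hessian and tends to $-\infty$ at the boundary of its domain. Its maximizer is therefore unique and depends analytically on $\alpha$. We call the path of this maximizer the *profile curve*, and write $\ell^*(\alpha)$ for the maximum. The local maxima of $\ell$ correspond one-to-one to those of $\ell^*$.

Local maxima $\alpha_1<\dots<\alpha_m$ of $\ell^*$ are *separated at depth $h$* if, between any two consecutive ones, $\ell^*$ takes a value at least $h$ below both. Equivalently, every path in the parameter space joining two consecutive ones falls at least $h$ below both. The notion is thus unaffected by a continuous one-to-one reparametrization. Let $M(n,h)$ be the supremum of such $m$ over samples of size $n$.

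The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Proposition 1.** *For all $n\ge2$ and $0<h\le1$,*
$$
M(n,h)\le C\log n\,\log(n/h).
$$
*For all sufficiently large $n$ and $\exp(-n^{1/60})\le h\le1$,*
$$
M(n,h)\ge c\log n\,\log(n/h).
$$

**Proposition 2.** *Fix $h>0$. For every $n\ge n_0(h)$ there is a sample of size $n$ such that*
$$
\{\alpha:\ \ell^*(\alpha)\ge\sup\ell^*-h\}\tag{1}
$$
*has at least $c(\log n)^2$ components, each containing a local maximum. These maxima are separated at depth $h$, and their heights are uniformly within $o(1)$ of $\sup\ell^*$ as $n\to\infty$.*

With $h=1.92$, the set (1) is the usual nominal 95% confidence set. Since $M(n,h)$ is non-increasing in $h$, the two propositions give $M(n,h)\asymp(\log n)^2$ for every fixed $h>0$. Proposition 1 also shows that, if no depth is required, the number of local maxima can exceed $n^{1/60}$ for large $n$.

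### 2.2 The function $\log\Phi$

Write $\psi=-\log\Phi$. Then $\psi>0$, $\psi'=-\zeta_1$, and
$$
\psi''(u)=\zeta_1(u)\{u+\zeta_1(u)\}\in(0,1).
$$
For $u\le0$ we have $\psi''(u)\asymp1$ and $|u|\le\zeta_1(u)\le C(1+|u|)$. For $u\ge0$ and $j=0,1,2$ we have $|\psi^{(j)}(u)|\asymp(1+u)^{j-1}e^{-u^2/2}$.

Complex versions of the upper bounds will be needed. The relation $\Phi(-v)\sim\phi(v)/v$ holds uniformly as $v\to\infty$ in $|\arg v|\le\pi/8$. Hence, for some $\varepsilon_0>0$, $\Phi$ has no zero in the union of the discs $|v-u|<2\varepsilon_0(1+|u|)$, $u\in\mathbb R$, and $\psi$ is analytic there. For $|v-u|\le\varepsilon_0(1+|u|)$ and $0\le j\le3$,
$$
|\psi^{(j)}(v)|\le
\begin{cases}
C(1+|u|)^{2-j}, & u\le0,\\
C(1+u)^{j-1}\,|e^{-v^2/2}|, & u\ge0 .
\end{cases}\tag{2}
$$
The case $j=0$ follows from the asymptotic relation. The other cases follow by Cauchy's estimates in the first line, and by differentiating $\phi/\Phi$ in the second.

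## 3 An upper bound

### 3.1 Stationary points

In this section the sample is standardized so that $\sum y_i=0$ and $\sum y_i^2=n$; this changes $\ell^*$ only by a constant. Let $\alpha>0$ be a stationary point of $\ell^*$, and put $u_i=\alpha z_i$, evaluated on the profile curve. The likelihood equations are
$$
\sum\zeta_1(u_i)u_i=0,\qquad \sum z_i^2=n,\qquad \alpha\sum\zeta_1(u_i)=\sum z_i .\tag{3}
$$
With $d=-\xi$, they give $d>0$ and
$$
z_i=a(y_i+d),\qquad a=(1+d^2)^{-1/2},\qquad S:=\sum\zeta_1(u_i)=nad/\alpha .
$$
Define $H=\sum\psi''(u_i)+n/\alpha^2$.

The key fact is the second half of (c) below: one stationary point controls the tail of the $u_i$'s at stationary points further out.

**Lemma 3.** *At a stationary point $\alpha>0$ the following statements hold.*

*(a) $\alpha<n(\pi/2)^{1/2}$.*

*(b) $S+\sum_{u_i<0}(1+u_i^2)\le C\sum\psi''(u_i)$.*

*(c) The inequality*
$$
\sum_{u_i>0}e^{-u_i^2/8}\le RH\tag{4}
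$$
*holds with $R=\alpha^2$. If there is a stationary point $\alpha'\in(0,\alpha/2]$, it also holds with $R=C\alpha/\alpha'$.*

*Proof.* By (3), some $u_i$ is non-positive. Hence $\zeta_1(0)\le S<n/\alpha$, which is (a). Also by (3),
$$
\sum_{u_i<0}u_i^2\le\sum_{u_i<0}\zeta_1(u_i)|u_i|=\sum_{u_i>0}\zeta_1(u_i)u_i\le\sum\psi''(u_i).
$$
Together with the real estimates of Section 2.2, this gives (b). The first assertion of (c) follows from $\alpha^2H\ge n$.

For the second assertion, use primes for quantities belonging to $\alpha'$. Since $\zeta_1$ is decreasing,
$$
\sum\{\zeta_1(u_i)-\zeta_1(u_i')\}(u_i-u_i')\le0 .
$$
The first equation of (3) gives $\sum\zeta_1(u_i)y_i=-dS$, and similarly at $\alpha'$. Therefore
$$
0\le\sum\zeta_1(u_i)u_i'+\sum\zeta_1(u_i')u_i
=naa'(d'-d)\left(\frac{\alpha'd}{\alpha}-\frac{\alpha d'}{\alpha'}\right).
$$
The right-hand side would be negative if $d'>d$. Hence $d'\le d$. Since $ad$ increases with $d$, we obtain $S'\le(\alpha/\alpha')S$.

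Suppose that $0<u_i\le\alpha$, so that $z_i\le1$. Then $y_id\le1$, because otherwise $z_i>a(d^{-1}+d)>1$. The function $t\mapsto(y_i+t)(1+t^2)^{-1/2}$ has derivative $(1-y_it)(1+t^2)^{-3/2}$, so it is non-decreasing on $[d',d]$. Thus $z_i'\le z_i$, whence
$$
u_i'\le u_i/2,\qquad e^{-u_i^2/8}\le C\zeta_1(u_i').
$$
By (b), these terms contribute at most $CS'\le C(\alpha/\alpha')H$ to (4). The terms with $u_i>\alpha$ contribute at most $ne^{-\alpha^2/8}\le8n/\alpha^2\le 8H$. ∎

The constant $R$ governs how far $\ell^*$ can be continued into the complex plane. The next lemma is proved in the appendix.

**Lemma 4.** *(a) If (4) holds at a stationary point $\alpha>0$ with $R\ge e$, then $\ell^*-\ell^*(\alpha)$ extends analytically to the disc with centre $\alpha$ and radius $c\alpha/\log R$, and is bounded there by $Cn$.*

*(b) The function $\ell^*-\ell^*(0)$ extends analytically to the disc with centre $0$ and radius $cn^{-1/2}$, and is bounded there by $Cn$.*

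### 3.2 Counting the modes

*Proof of the upper bound in Proposition 1.* Call an interval *regular* if it is the middle half of the real diameter of a disc on which $\ell^*$, less a constant, is analytic and bounded by $Cn$. On such an interval, a Taylor polynomial of degree at most $C\log(n/h)$ approximates $\ell^*$ within $h/3$. This polynomial has a local minimum between any two consecutive maxima of $\ell^*$ which lie in the interval and are separated at depth $h$. A regular interval therefore contains at most $C\log(n/h)$ members of a separated family.

It remains to cover the stationary points by $C\log n$ regular intervals. Lemma 4(b) deals with a neighbourhood of zero. By reflection of the sample and Lemma 3(a), we need only consider those in $[cn^{-1/2},2n]$.

Let $j_1<\dots<j_r$ be the integers $j$ for which the block $[2^j,2^{j+1})$ contains such a point; then $j_r-j_1\le C\log n$. Apply Lemma 3(c), taking $\alpha'$ in block $j_{i-2}$ when $i\ge3$. It shows that all stationary points in block $j_i$ satisfy (4) with a common constant $R_i\ge e$, where
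$$
\log R_i\le C\log n\quad(i\le2),\qquad \log R_i\le C(j_i-j_{i-2})\quad(i\ge3).
$$
By Lemma 4(a), they can be covered by $C\log R_i$ regular intervals. The sum over $i$ telescopes, and is at most $C\log n$. ∎

## 4 A confidence set with many components

### 4.1 Preliminary results

The sample is no longer assumed to be standardized. Denote its mean by $\bar y$ and its variance, with divisor $n$, by $v$. Following Azzalini & Capitanio (1999, Section 7.1), replace $\alpha$ by $\eta=\alpha/\omega$ and maximize over $\omega$. With $b=-\xi$, the result is a constant minus
$$
\Lambda=J(b)+\sum\psi\{\eta(y_i+b)\},\qquad J(b)=\frac n2\log\left\{1+\frac{(\bar y+b)^2}{v}\right\}.
$$
When $\eta>0$ we put $s=1/\eta$ and write $\Lambda(b,s)$.

**Lemma 5.** *Consider $m$ compact regions of the half-plane $s>0$ with disjoint interiors. Suppose that, for each region, the minimum of $\Lambda$ on the boundary exceeds the minimum on the region by at least $h$. Then the minimizers, one from each region, give $m$ local maxima of $\ell^*$ separated at depth $h$.*

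*Proof.* Each minimizer is interior, so it gives a local maximum of $\ell$ and lies on the profile curve. The corresponding values of $\alpha$ are distinct. The arc of the profile curve joining two of them meets the boundaries of both regions. ∎

The construction starts from a density of observations at which all values of $s$ fit equally well. Define
$$
K_z(\beta)=\int_0^\infty x^z\psi(x+\beta)\,dx\qquad(\operatorname{Re}z\ge0).
$$
The function $K_0(\beta)+\beta\psi(\beta)=\int_\beta^\infty u\zeta_1(u)\,du$ is positive at $0$ and tends to $-\infty$ as $\beta\to-\infty$. Let $\beta_0<0$ be its zero, and set
$$
\theta=1/\psi(\beta_0),\qquad Q(\beta)=\beta+\theta K_0(\beta),\qquad f(x)=\theta\zeta_1(x+\beta_0).
$$
Then $f$ is a bounded decreasing probability density on $(0,\infty)$, and
$$
Q(\beta_0)=Q'(\beta_0)=0,\qquad Q''>0 .\tag{5}
$$
To see the purpose of these definitions, imagine that $J(b)-J(0)=b$ and that the observations fill $(0,\infty)$ with density $\theta$. Then $\Lambda-J(0)=sQ(b/s)$, whose minimum over $b$ is zero for every $s$.

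We shall disturb this flat valley by a wave which is periodic in $\log x$. The next lemma bounds from below how much of the wave survives integration.

**Lemma 6.** *Let $g$ be either $f$ or $\psi(\cdot+\beta_0)$. There is an absolute constant $C_1\ge1$ such that, for every $V\ge1$, some $\nu\in[V,2V]$ satisfies*
$$
\left|\int_0^\infty x^{i\nu}g(x)\,dx\right|\ge e^{-C_1V}.
$$

*Proof.* We have $ce^{-Cx^2}\le g(x)\le Ce^{-cx^2}$. Consider $G(z)=\int_0^\infty(x/\sqrt V)^zg(x)\,dx$ on the half-disc $|z|\le3V$, $\operatorname{Re}z\ge0$. There $|(x/\sqrt V)^z|\le e^{3x\sqrt V}$, so $|G|\le e^{CV}$. Integration over $[\sqrt V,\sqrt V+1]$ gives $G(V)\ge e^{-CV}$. By scale invariance, the harmonic measure of the segment $[iV,2iV]$, seen from the point $V$, is an absolute positive constant. The two-constants theorem now gives the result. ∎

### 4.2 The sample

*Proof of Proposition 2.* Apply Lemma 6 to $f$ with $V=(\log n)/(100C_1)$. This gives a frequency $\nu\asymp\log n$ such that $\mu=\int_0^\infty x^{i\nu}f(x)\,dx$ satisfies $|\mu|\ge n^{-1/100}$. Put
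$$
A=h/|\mu|,\qquad W(x)=A\cos(\nu\log x-\arg\mu),\qquad L=\lfloor n^{1/2}\rfloor,\qquad x_j=(j-\tfrac12)/\theta .
$$
The first $n-1$ observations are
$$
y_1=-n^{1/40},\qquad y_j=x_j+W(x_j)\quad(2\le j\le L),\qquad y_j=y_\circ:=L/\theta-A\quad(L<j<n).
$$
The last observation $y_n$ is the larger root of the quadratic equation $\sum y_i^2=n\sum y_i$. This choice makes $J'(0)=1$. Moreover,
$$
y_n\asymp n^{5/4},\qquad \bar y\asymp n^{1/2},\qquad v\asymp n^{3/2},\qquad J(0)\asymp n^{1/2},\qquad |J''|\le n/v .
$$

*Step 1: the effect of the wave.* Define $e(x)=y_j-x$ on the cell $((j-1)/\theta,j/\theta]$ for $j\le L$, and $e(x)=W(x)$ for $x>L/\theta$. By the choice of $A$,
$$
\int_0^\infty f(x)W(sx)\,dx=h\cos(\nu\log s).
$$
Now integrate $e-W$ against the density $s^{-1}f(x/s)$. Write $p_s=\min(1,1/s)$. Each cell has mass at most $Cp_s$, and the first cell has mass at least $cp_s$. There are three contributions.

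- On the first cell, $e-W=-n^{1/40}+O(A+1)$.
- On cell $j\ge2$, the term $W(x_j)-W(x)$ is $O(A\nu/j)$. These terms contribute $O(p_sA\nu\log n)$ in total.
- On cell $j\ge2$, the term $x_j-x$ is bounded and has zero Lebesgue integral. The density has total variation $f(0)/s$, so these terms contribute $O(p_s)$ in total.

The first contribution dominates when $n$ is large. Hence, for all $s>0$,
$$
-Cn^{1/40}/s\le\int_0^\infty f(x)e(sx)\,dx-h\cos(\nu\log s)\le0 .\tag{6}
$$

*Step 2: a global lower bound.* We claim that
$$
\Lambda\le J(0)+h\quad\Longrightarrow\quad \eta>0\ \text{ and }\ \Lambda\ge J(0)-h\cos(\nu\log s).\tag{7}
$$
Under this hypothesis each of the non-negative terms of $\Lambda$ is $O(n^{1/2})$. The bound on $J(b)$ gives $|b|\le Cn^{1/2}$. Since $J$ is convex where $|\bar y+b|\le v^{1/2}$, it follows that $J(b)\ge J(0)+b$.

At least $n/2$ observations equal $y_\circ$, and their total contribution is also $O(n^{1/2})$. Hence $u_\circ=\eta(y_\circ+b)\ge1$, and so $|\eta|\ge cn^{-1/2}$. If $\eta$ were negative, $y_n$ would contribute at least $cn^{3/2}$ to $\Lambda$. Thus $\eta>0$ and $s\le Cn^{1/2}$.

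Since $K_0(u)\le C\psi(u)$ for $u\ge1$,
$$
\theta\int_{L/\theta}^\infty\psi\left(\frac{x+e(x)+b}{s}\right)dx\le\theta sK_0(u_\circ)\le\frac n2\,\psi(u_\circ).
$$
The same integral over $(0,L/\theta)$ equals the contribution of $y_1,\dots,y_L$. Consequently
$$
\Lambda-J(0)\ge b+\theta s\int_0^\infty\psi\left(x+\frac{e(sx)+b}{s}\right)dx
\ge sQ(\beta_0)-\int_0^\infty f(x)e(sx)\,dx .
$$
The last step bounds $\psi$ below by its tangent at $x+\beta_0$. Now (5) and (6) give (7).

*Step 3: near equality.* Let $n^{1/10}\le s\le n^{1/5}$ and $b=\beta_0s$. Then $J(b)-J(0)=b+O(n^{-1/10})$. The observations with $j>L$ contribute at most $n\psi(cn^{3/10})=o(1)$. By Taylor's formula, the others contribute at most
$$
\theta s\int_0^\infty\psi\left(x+\beta_0+\frac{e(sx)}s\right)dx
=\theta sK_0(\beta_0)-\int_0^\infty f(x)e(sx)\,dx+O\left(\frac{\sup e^2}{s}\right).
$$
Since $\sup|e|\le2n^{1/40}$, relations (5) and (6) give, uniformly over this range of $s$,
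$$
\Lambda(\beta_0s,s)\le J(0)-h\cos(\nu\log s)+o(1).\tag{8}
$$

*Step 4: conclusion.* The range $n^{1/10}\le s\le n^{1/5}$ contains at least $c(\log n)^2$ strips $|\nu\log s-2\pi k|\le\pi$ with integer $k$. By (7), $\Lambda\ge J(0)-h$ everywhere, and $\Lambda\ge J(0)+h$ on the edges of every strip. By (8), each strip contains a point with $\Lambda\le J(0)-h+o(1)$.

Since $J(b)\to\infty$ as $|b|\to\infty$, the strips can be truncated to rectangles to which Lemma 5 applies. We obtain local maxima within $o(1)$ of $\sup\ell^*$, separated at depth $2h-o(1)$. For large $n$ they lie in distinct components of (1). ∎

At these modes $\omega\asymp n^{3/4}$, so $\alpha=\omega/s$ ranges from order $n^{0.55}$ to order $n^{0.65}$. A rule which accepts any point within a fixed distance of the supremum of $\ell$ accepts all of them. The ties in the sample are not needed for multimodality, because the modes persist under small perturbations of the data.

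## 5 Shallow modes

The approximations of Section 4 have errors which are negative powers of $n$. To reach smaller $h$, we first make the valley flat to exponential accuracy.

### 5.1 Flattening the valley

Let $n$ be large, and put $N=\lfloor n^{1/30}\rfloor$ and $\lambda=N^{10}$. The sample will satisfy
$$
\bar y=\lambda,\qquad v+\bar y^2=n,\tag{9}
$$
so that $J(b)-J(0)=\frac n2\log\{1+(2\lambda b+b^2)/n\}$. The function
$$
\rho(s,\beta)=\frac{J(s\beta)-J(0)}{\lambda s}-\beta
$$
is then analytic and $O(1/\lambda)$ for complex $|s|\le2$, $|\beta-\beta_0|\le1$. It vanishes at $s=0$.

For a polynomial $w(s)=\sum_{j=1}^{N-1}w_js^j$, define
$$
F(s,\beta)=Q(\beta)+\rho(s,\beta)+\sum_jw_js^jk_j(\beta),\qquad k_j=K_j/K_j(\beta_0).
$$
In this subsection, $\|\cdot\|$ denotes the sum of the absolute values of the coefficients of a power series in $s$. This norm is submultiplicative.

**Lemma 7.** *For large $n$ there are real polynomials $w$ and $\tau$ of degree less than $N$, without constant term, such that $\|w\|\le N^{-5}$, $\|\tau\|\le N^{-3}$, and $\beta(s)=\beta_0+\tau(s)$ satisfies*
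$$
|F(s,\beta(s))|\le s^N,\qquad|\partial_\beta F(s,\beta(s))|\le s^N\qquad(0<s<1).
$$

*Proof.* For complex $|\beta-\beta_0|\le2/N$ and $x>0$, (2) gives
$$
|\psi(x+\beta)|\le Ce^{2x/N}\psi(x+\beta_0).
$$
Also $K_j(\beta_0)\ge c$ for every $j\ge0$. Splitting the integral for $K_j$ at $x=N$, we find that $|k_j|\le C$ on this disc for all $j<N$. For $\|\tau\|\le N^{-3}$, Cauchy's estimates then give
$$
\|k_j(\beta_0+\tau)-1\|\le CN\|\tau\|,\qquad\|k_j'(\beta_0+\tau)\|\le CN .
$$

Let $\mathcal B$ be the compact convex set of pairs $(w,\tau)$ with the stated restrictions on degree, constant term and norm. Write $F_0$ and $F_1$ for the power series $F(s,\beta(s))$ and $\partial_\beta F(s,\beta(s))$. On $\mathcal B$, by (5),
$$
\begin{aligned}
\|F_0-w\|&\le C(\|\tau\|^2+\lambda^{-1}+N\|w\|\,\|\tau\|)\le CN^{-6},\\
\|F_1-Q''(\beta_0)\tau\|&\le C(\|\tau\|^2+\lambda^{-1}+N\|w\|)\le CN^{-4}.
\end{aligned}
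$$
Neither series has a constant term. Let square brackets denote truncation to degrees less than $N$. The continuous map
$$
(w,\tau)\longmapsto\bigl(w-[F_0],\ \tau-[F_1]/Q''(\beta_0)\bigr)
$$
therefore sends $\mathcal B$ into itself, and has a fixed point by Brouwer's theorem. At this point $F_0$ and $F_1$ have norm at most one and no terms of degree less than $N$. ∎

### 5.2 From a density to a sample

We use the following result on quadrature with equal weights; see Kane (2015), and Gilboa & Peled (2017) for a sharper form. Suppose that a probability density on a compact interval has supremum at most four times its infimum. Then, for all integers $D\ge1$ and $L\ge CD^3$, there are $L$ points of the interval, not necessarily distinct, whose empirical distribution has the same first $D$ moments as the density.

*Proof of the lower bound in Proposition 1.* Take $V$ with $\log N\le V\le N^{1/2}$. By Lemma 6, choose $\nu\in[V,2V]$ such that $|K_{i\nu}(\beta_0)|\ge e^{-C_1V}$. Put
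$$
m=\lceil8C_1V/\log N\rceil,\qquad\varepsilon=N^{-m}.
$$
Then $\varepsilon\le N^{-8}$ and $\varepsilon^2\ge e^{-C_2V}$ for an absolute constant $C_2\ge2$.

*Step 1: the sample.* With $w$ from Lemma 7, define
$$
p(y)=\theta+\sum_j\frac{w_jy^j}{K_j(\beta_0)}+\varepsilon\cos(\nu\log y).
$$
On $(0,1]$ this lies between $\theta/2$ and $2\theta$. Choose $y_*\in[\frac12,1]$ so that $L=\lambda\int_0^{y_*}p$ is an integer. Since $L\asymp N^{10}$, the quadrature result applies with $D=N^3$. It gives $y_1,\dots,y_L\in[0,y_*]$ such that
$$
\sum_{i\le L}P(y_i)=\lambda\int_0^{y_*}P(y)p(y)\,dy
$$
for every polynomial $P$ of degree at most $N^3$.

Condition (9) requires the other $n-L$ observations to have a certain mean $\bar y'\sim\lambda$ and variance $v'\sim n$. Place one of them at $\bar y'+\{v'(n-L-1)\}^{1/2}$ and the rest at $\bar y'-\{v'/(n-L-1)\}^{1/2}$. All these values exceed $\lambda/2$.

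*Step 2: its likelihood.* Uniformly for real $N^{-2}\le s\le N^{-1}$ and $|\beta-\beta_0|\le1/N$,
$$
\Gamma(s,\beta):=\frac{\Lambda(s\beta,s)-J(0)}{\lambda s}
=F(s,\beta)+\varepsilon\operatorname{Re}\{s^{i\nu}K_{i\nu}(\beta)\}+O(e^{-cN}).\tag{10}
$$
Indeed, $y\mapsto\psi(y/s+\beta)$ is analytic and bounded within distance $\varepsilon_0s$ of $[0,y_*]$. By Bernstein's approximation theorem, it is within $Cs^{-1}e^{-csN^3}$ of a polynomial of degree $N^3$ on that interval. So the sum over $i\le L$ can be replaced by the corresponding integral, with an error of $O(e^{-cN})$ in (10). Since $|p(y)|\le Ce^{Ny}$, extending the integral to $(0,\infty)$ costs $O(e^{-cN^2})$. The remaining observations contribute no more than this. The substitution $y=sx$ now gives (10).

On the same range, $\partial_\beta^2F\ge c$, because $|k_j''|\le CN^2$ and $\|w\|\le N^{-5}$. Also $K_{i\nu}$ and its derivative are bounded in a fixed complex neighbourhood of $\beta_0$, uniformly in $\nu$. Put
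$$
g(s)=K_{i\nu}(\beta(s)),\qquad q(s)=\operatorname{Re}\{s^{i\nu}g(s)\}.
$$
Since $e^{-cN}=o(\varepsilon^2)$, Lemma 7 and (10) give
$$
\begin{aligned}
\Gamma(s,\beta)&\ge\varepsilon q(s)+c\{\beta-\beta(s)\}^2-C\varepsilon^2,\\
\Gamma(s,\beta(s))&\le\varepsilon q(s)+C\varepsilon^2 .
\end{aligned}\tag{11}
$$
In particular, $\Gamma>0$ when $|\beta-\beta_0|=1/N$.

*Step 3: oscillation of $q$.* The function $g$ is analytic and bounded by $C$ in the unit disc, and $|g(0)|\ge N^{-m/8}$. Its Taylor polynomial $T$ of degree less than $m$ satisfies $|g-T|\le C\varepsilon$ for $0<s\le1/N$.

Divide the range of $\log s$ into periods of length $2\pi/\nu$. There are $\lfloor\nu\log N/(2\pi)\rfloor$ complete periods. First discard those within distance $1/\nu$ of $\log|r|$ for some root $r$ of $T$; there are at most $2m$ of them. Then discard those on which the variation of $\arg T$ exceeds $\pi/2$. There are again at most $2m$, since each root contributes at most $\pi$ to the total variation. At least $cV\log N$ periods remain.

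On each remaining period,
$$
|T(s)|=|g(0)|\prod_r|1-s/r|\ge N^{-m/8}(2\nu)^{-m}\ge\varepsilon^{3/4},
$$
where we used $\nu\le2N^{1/2}$. Moreover, the argument of $s^{i\nu}T(s)$ increases by at least $3\pi/2$. Hence $q$ takes both a value above $\frac12\varepsilon^{3/4}$ and a value below $-\frac12\varepsilon^{3/4}$.

*Step 4: conclusion.* By (11), at a point $s$ of the first kind $\Gamma(s,\beta)>0$ for all $|\beta-\beta_0|\le1/N$. At a point of the second kind $\Gamma(s,\beta(s))\le-\varepsilon^2$.

Select a point of the first kind from every second remaining period. Consecutive selected points bound a rectangle in the coordinates $(s,\beta)$. On its boundary $\Lambda>J(0)$, while at some interior point $\Lambda\le J(0)-\lambda s\varepsilon^2\le J(0)-\varepsilon^2$. Lemma 5 yields
$$
M(n,e^{-C_2V})\ge cV\log N\qquad(\log N\le V\le N^{1/2}).
$$
Taking $V=C_2^{-1}\log(1/h)$ proves the lower bound for $\exp(-n^{1/60})\le h\le N^{-C_2}$. For $N^{-C_2}\le h\le1$ we have $\log(n/h)\le C\log n$, and the bound follows from Proposition 2 applied at depth one. ∎

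## 6 Further work

The exponent $1/60$ has not been optimized. We do not know the order of the greatest number of local maxima when no depth is required.

A second question concerns the position of the modes. By Lemmas 3 and 4, a fixed compact range of $\alpha$ excluding zero contains only $O\{\log(n/h)\}$ maxima separated at depth $h\le1$. To reach order $(\log n)^2$ at fixed depth, the modes must therefore approach the normal or the half-normal limit of the family. Whether their number in such a compact range is bounded independently of $n$ remains open.

Finally, our samples are constructed, and nothing has been shown about the number of modes for data drawn from the model itself. The multivariate case also needs a separate treatment, because the ordering of stationary points in Lemma 3 relies on the data being scalar.

## Appendix

### Analytic continuation of the profile loglikelihood

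*Proof of Lemma 4(a).* Replace $\alpha$ by $\alpha(1+\delta)$, and parametrize location and scale by $(A,B)$ so that $u_i$ becomes $v_i=(1+A)u_i+B$. Up to a constant, the negative loglikelihood is
$$
G(A,B,\delta)=n\log\frac{1+\delta}{1+A}+\frac{\sum v_i^2}{2\alpha^2(1+\delta)^2}+\sum\psi(v_i).
$$
Its Hessian in $(A,B)$ at the origin is the quadratic form
$$
\mathcal H(A,B)=nA^2+\sum\{\psi''(u_i)+\alpha^{-2}\}(Au_i+B)^2 .
$$
The weights in braces sum to $H$. By (3), Lemma 3(b) and the boundedness of $u^2\psi''(u)$ for $u\ge0$, the correspondingly weighted sum of the $u_i^2$ is at most $Cn$. Hence $\mathcal H$ is equivalent, up to absolute constants, to the square of the norm
$$
\|(A,B)\|=(n|A|^2+H|B|^2)^{1/2},
$$
which we use on $\mathbb C^2$.

Put $U=(8\log R)^{1/2}$. For a small absolute constant $\varepsilon>0$, consider the complex box
$$
|A|\le\varepsilon U^{-2},\qquad|\delta|\le\varepsilon U^{-2},\qquad|B|\le\varepsilon U^{-1}.\tag{12}
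$$
Let $\Delta_i$ be the supremum of $|\psi''(v_i)-\psi''(u_i)|$ over this box. We have $|v_i-u_i|\le\varepsilon(1+|u_i|)$ in all cases, and $|v_i-u_i|\le2\varepsilon/U$ when $0\le u_i\le U$. Thus (2) with $j=3$ gives
$$
\Delta_i\le C\varepsilon\psi''(u_i)\quad(u_i\le U),\qquad
(1+u_i^2)\Delta_i\le C\varepsilon e^{-u_i^2/4}\quad(u_i>U).
$$
By (4) and the choice of $U$,
$$
\sum_{u_i>U}e^{-u_i^2/4}\le\min(n,H).
$$
Write $w_i=\psi''(u_i)+\Delta_i$ and $E=\sum w_i(1+u_i^2)$. Using Lemma 3(b) for the negative $u_i$'s, we obtain
$$
\sum\Delta_i\le C\varepsilon H,\qquad\sum\Delta_iu_i^2\le C\varepsilon n,\qquad\sum w_i\le CH,\qquad E\le C\min(n,U^2H).\tag{13}
$$
Throughout (12), the Hessian of $G$ in $(A,B)$ therefore differs from $\mathcal H$ by a bilinear form of norm at most $C\varepsilon$. Fix $\varepsilon$ so small that the map
$$
x\longmapsto x-\mathcal H^{-1}\nabla G(x,\delta),\qquad x=(A,B),\tag{14}
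$$
has Lipschitz constant at most $\frac12$ there.

At the point $x=(\delta,0)$, where $v_i=(1+\delta)u_i$, equations (3) give
$$
\partial_AG=\sum\{\psi'(v_i)-\psi'(u_i)\}u_i,\qquad
\partial_BG=-\frac{\delta S}{1+\delta}+\sum\{\psi'(v_i)-\psi'(u_i)\}.
$$
By Lemma 3(b), (13) and the Cauchy–Schwarz inequality,
$$
|\partial_AG|\le|\delta|E\le C|\delta|(nE)^{1/2},\qquad
|\partial_BG|\le C|\delta|\sum w_i(1+|u_i|)\le C|\delta|(HE)^{1/2}.
$$
So (14) moves this point by at most $C_3|\delta|E^{1/2}$, for an absolute constant $C_3$.

For $|\delta|\le\delta_0$, consider the ball with centre $(\delta,0)$ and radius $2C_3\delta_0E^{1/2}$. By (13), its points satisfy $|A|\le C\delta_0$ and $|B|\le C\delta_0U$. The ball thus lies in (12) if $\delta_0=cU^{-2}$ with $c$ small, and (14) is then a contraction of the ball into itself.

The iterates starting at $(\delta,0)$ are analytic in $\delta$ and converge uniformly. For real $\delta$ their limit is real and solves the likelihood equations for location and scale, so it lies on the profile curve. Substituting the limit into $G$ gives the required continuation.

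Along this continuation, the derivative of $G$ with respect to $\delta$ is
$$
\frac n{1+\delta}-\frac{\sum v_i^2}{\alpha^2(1+\delta)^3}.
$$
Its modulus is at most $C(n+H|B|^2)\le Cn$, and integration in $\delta$ gives the stated bound. ∎

*Proof of Lemma 4(b).* Write $z_i=ay_i+t$. Up to a constant,
$$
-\ell/n=-\log a+\tfrac12(a^2+t^2)+n^{-1}\sum\psi(\alpha z_i).
$$
At $\alpha=0$ the minimizer is $(1,0)$, with Hessian $\operatorname{diag}(2,1)$. Let $(a,t)$ range over a small fixed complex ball about this point, and let $|\alpha|\le cn^{-1/2}$. Since $|y_i|\le n^{1/2}$, we have $|\alpha z_i|\le\varepsilon_0$ for all $i$. The last term is then bounded, with gradient $O(|\alpha|)$ and Hessian $O(|\alpha|^2)$ in $(a,t)$. For small $c$ the same contraction argument applies, and $\ell/n$ is bounded on the ball. ∎

## References

Améndola, C., Drton, M. & Sturmfels, B. (2016). Maximum likelihood estimates for Gaussian mixtures are transcendental. In: *Mathematical Aspects of Computer and Information Sciences*, Lecture Notes in Computer Science **9582**, 579–90. Springer, Cham.

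Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* **12**, 171–8.

Azzalini, A. & Arellano-Valle, R. B. (2013). Maximum penalized likelihood estimation for skew-normal and skew-$t$ distributions. *J. Statist. Plann. Inference* **143**, 419–33. arXiv:1203.2376.

Azzalini, A. & Capitanio, A. (1999). Statistical applications of the multivariate skew-normal distribution. *J. Roy. Statist. Soc. B* **61**, 579–602. Section numbers refer to the full-length version, arXiv:0911.2093.

Azzalini, A. & Salehi, M. (2019). Some computational aspects of maximum likelihood estimation of the skew-$t$ distribution. arXiv:1907.10397.

Gilboa, S. & Peled, R. (2017). Chebyshev-type quadratures for doubling weights. *Constr. Approx.* **45**, 193–216.

Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.* **367**, 6387–414.

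Pewsey, A. (2000). Problems of inference for Azzalini's skew-normal distribution. *J. Appl. Statist.* **27**, 859–70.

Polyanskiy, Y. & Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Pratt, J. W. (1981). Concavity of the log likelihood. *J. Amer. Statist. Assoc.* **76**, 103–6.

Reeds, J. A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.* **13**, 775–84.
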